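# Learning Through Hidden Simplices in Polynomial Time

Claude

*Autonomous unpublished manuscript*

***Abstract*—Simplicial networks classify a relation among $k$ nodes through representations of its faces, which need not occur in the data. We ask how many labels are needed to exploit these hidden faces efficiently. Let $k$ be fixed, and let training and test simplices be drawn uniformly from the $k$-subsets of $n$ nodes. We give a polynomial-time algorithm that uses $O(n^{k-k/(2^k-2)}\log^2 n)$ labels. For every labeling, it comes within any fixed error of the best Simplicial Complex Neural (SCN) network of order $k-1$, whatever the depth, width, and weights of that network. The same guarantee holds against every hereditary class that can be learned from $o(n^k)$ labels with unlimited computation. For $k\ge3$, we prove that the exponent cannot be lowered for low-degree polynomials, and that below it sum-of-squares relaxations of degree $n^{\Omega(1)}$ fit arbitrary labels on almost all relevant training simplices. For triangles the exponent is $5/2$, whereas exhaustive search needs $O(n^2\log n)$ labels. The algorithm passes messages along chains of cross-polytopes, and a lower bound theorem for colored cycles shows that no other configuration is cheaper.**

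***Index Terms*—Agnostic learning, high-order simplex classification, label complexity, lower bound theorem, simplicial complex, sum of squares.**

## I. Introduction

Graph and hypergraph networks propagate information along observed relations. In [1], Wu et al. argued that relations which are only implied by the data should be used as well. Their Simplicial Complex Neural (SCN) network represents such *indirect information* by additional simplices and classifies nodes, edges, and triangles. They bounded the generalization gap of one layer. That bound does not say whether an efficient learner can find the hidden structure, or how many labels it would need.

Consider classifying teams of three authors. The label of $(A,B,C)$ may depend on how well the pairs $(A,B)$, $(A,C)$, and $(B,C)$ work together, although no pair is ever labeled. There are about $n^2$ pairs, so about $n^2$ labeled triangles contain enough information. Searching over all assignments to the pairs, however, takes exponential time.

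In this paper, we give an efficient learner in every dimension and identify the obstacle to using fewer labels. For simplices with $k$ nodes, both are governed by

$$\theta=\frac{k}{2^k-2}. \tag{1}$$

The main contributions are as follows.

- We give a polynomial-time algorithm that competes, up to any fixed error, with every SCN of order $k-1$ from $O(n^{k-\theta}\log^2n)$ uniformly sampled labels. No assumption is made on the labels.
- We show that the algorithm is universal. If a hereditary class can be learned to every accuracy from $o(n^k)$ labels, then it can be learned in polynomial time from $O(n^{k-\theta}\log^2n)$ labels.
- For $k\ge3$, we construct a task on which an SCN has a constant advantage over guessing. Yet with $n^{k-\theta-\gamma}$ labels, for any fixed $\gamma>0$, a typical test label is independent of every $n^{\Omega(1)}$ training labels. We also prove a sum-of-squares lower bound at the same exponent.

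TABLE I: SUFFICIENT NUMBERS OF LABELS, UP TO LOGARITHMIC FACTORS

| Target | $k$ | Exhaustive search | Polynomial time |
|---|---|---|---|
| Edges | 2 | $n$ | $n$ |
| Triangles | 3 | $n^2$ | $n^{5/2}$ |
| Tetrahedra | 4 | $n^3$ | $n^{26/7}$ |
| 4-simplices | 5 | $n^4$ | $n^{29/6}$ |

The lower bounds are unconditional. They concern the stated families of algorithms, and we do not prove hardness for all polynomial-time algorithms.

Section II discusses earlier work. Section III describes the models and the algorithm. Section IV states and proves the theorems, and Section V concludes.

## II. Related Work

### A. Generalization and Completion

In [2], Verma and Zhang bounded the generalization gap of a graph convolutional layer by algorithmic stability. This approach was carried over to SCN in [1] and to deep graph networks in [3]. Such bounds compare the training and test errors of one trained model. We compare the test error with that of the best model.

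For $k=2$, our problem is matrix completion, where convex methods need a nearly linear number of entries [4]. In [5], Barak and Moitra completed noisy low-rank tensors of order three from about $n^{3/2}$ entries and proved a sum-of-squares lower bound. In those models, the hidden variables are attached to nodes. Variables on larger faces produce tensors of unbounded rank.

In [6], Chernikov and Towsner approximated relations of bounded higher-arity VC dimension by functions of lower-arity data. In [7], Coregliano and Malliaris characterized the classes that can be completed from any constant fraction of their entries, with no restriction on running time. Our Theorem 2 obtains polynomial time and a power saving that does not depend on the class.

The outer loop of our algorithm is the energy argument of weak regularity [8], [9], with a correction for the predictor's own decisions as in [10]. It uses the box norm [11], [12]. Long chains of observations were used for estimation in sparse models in [13]. The new step is an estimator of the gradient of the box norm at sampling density close to $n^{-\theta}$.

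### B. Cycles in Simplicial Complexes

The lower bound theorem for colored, or *balanced*, complexes was proved for spheres by Goff et al. [14] and for normal pseudomanifolds by Klee and Novik [15]. Its edge inequality was extended to minimal cycles by Oba [16]. We need an inequality for the top faces of minimal cycles. We obtain it by splitting nodes and then applying the McMullen–Perles–Walkup reduction described in [17].

For triangles, $n^{-\theta}=n^{-1/2}$ is also the scale at which random 2-complexes become simply connected [18]. Uncolored stacked triangulations appear at density $n^{-1/(k-1)}$ [19], which is smaller than $n^{-\theta}$ for $k\ge4$. Dinur et al. [20] proved sum-of-squares lower bounds for parity constraints on the triangles of explicit complexes. Like them, we use the construction of Grigoriev [21] and Schoenebeck [22]. Low-degree polynomials as a model of efficient estimation are discussed in [23].

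## III. Methodology

### A. Notations

Fix $k\ge2$ and put $K=2^k$. A *target simplex* is a $k$-subset $e$ of $[n]$. Its *ridges* are its subsets of size $k-1$. An unknown labeling $y$ assigns a class in $[C]$, $C\ge2$, to every target simplex. The learner receives $m$ independent uniform target simplices with their labels.

Let $\Omega=[n]^k$. A predictor is a map $f:\Omega\to[C]$, and its risk is

$$R(f)=\Pr\big[f(x)\ne y(\{x_1,\dots,x_k\})\big],$$

where $x$ is uniform among tuples with distinct entries. We write $x_{-i}$ for $x$ with its $i$-th entry removed. For real functions on $\Omega$, let $\langle u,v\rangle=\mathbb E_{x\in\Omega}\,u(x)v(x)$ and $\|u\|^2=\langle u,u\rangle$.

### B. Models Based on Hidden Faces

*1) Face Models:* A *face model with $q$ codes* is a predictor

$$f(x)=\Psi\big(\phi_1(x_{-1}),\dots,\phi_k(x_{-k})\big), \tag{2}$$

where $\phi_i:[n]^{k-1}\to[q]$ and $\Psi:[q]^k\to[C]$ are arbitrary. We denote this class by $\mathcal F_q$.

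*2) SCN Classifiers:* Consider an SCN of order $s=k-1$. By (16) and (18) of [1], every term in the update of the $s$-simplices begins with $\widehat{\mathbf A}_{j,s}^{\top}$ for some $j<s$. Moreover, $\mathbf Z_{s,j}$ is a multiple of the identity. Hence the last pre-activation at $e$ is $\sum_{\emptyset\ne\tau\subsetneq e}a(\tau)$ for some vectors $a(\tau)\in\mathbb R^C$. This holds for all depths, widths, input features, and weights. We put $a(\tau)=0$ for faces outside the complex.

For a ridge $\rho$, let $u(\rho)=\sum_{\emptyset\ne\tau\subseteq\rho}a(\tau)/(k-|\tau|)$. The predicted class is then

$$f(e)=\arg\max_{c\in[C]}\ \sigma\Big(\sum_{\rho\text{ ridge of }e}u_c(\rho)\Big). \tag{3}$$

We take $\sigma$ to be ReLU or strictly increasing, and break ties by index. Every labeling of the form (3), with unrestricted real $u$, is called an *SCN classifier*. Each one is realized by a single layer on the complete complex with identity features on the ridges.

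*3) Completable Classes:* Let $\mathcal P=(\mathcal P_n)$ be a class of labelings. It is *hereditary* if $f\circ\pi\in\mathcal P_{n_0}$ for every $f\in\mathcal P_n$ and every injection $\pi:[n_0]\to[n]$.

A hereditary class is *completable* if, for every $\epsilon>0$, there are $n_0\ge k$ and a learner that has expected risk at most $\epsilon$ on every member of $\mathcal P_{n_0}$ from $\lfloor\frac12\binom{n_0}k\rfloor$ labels. The running time of this learner is unrestricted. In particular, a hereditary class that can be learned to every accuracy from $o(n^k)$ labels is completable.

### C. Cross-Polytope Propagation

*1) Overview:* For $x,x'\in\Omega$ and $I\subseteq[k]$, let $x^I$ have entry $x_i'$ for $i\in I$ and entry $x_i$ otherwise. These $K$ tuples are the facets of a cross-polytope in which $x$ and $x'$ are opposite. For $k=3$, it is an octahedron. Given $h:\Omega\to[-1,1]$, define the filter $T=T_h$ and the function $\mathcal Dh$ by

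$$(Tu)(x)=\mathbb E_{x'}\Big[u(x')\prod_{\emptyset\ne I\subsetneq[k]}h(x^I)\Big],\qquad \mathcal Dh=T_hh. \tag{4}$$

The kernel of $T$ is symmetric and bounded by one. Thus $T$ is self-adjoint, $\|T\|\le1$, and $|\mathcal Dh|\le1$.

The *box norm* is given by $\|h\|_\square^K=\langle h,\mathcal Dh\rangle\ge0$. We use the following standard consequence of the Cauchy–Schwarz inequality [11], [12]. If $b(x)=\prod_ib_i(x_{-i})$ with $|b_i|\le1$, then

$$|\langle h,b\rangle|\le\|h\|_\square. \tag{5}$$

A message from $x'$ to $x$ needs $K-2$ labels. At sampling density $p$, each simplex receives about $n^kp^{K-2}$ messages, and this number exceeds one when $p>n^{-\theta}$. The difficulty is that the sender $x'$ is almost never labeled. We therefore propagate through unlabeled simplices for a logarithmic number of stages.

*2) Batches:* For an accuracy $\delta\in(0,\frac12]$, set

$$t=\lceil\log_2n\rceil,\quad r=\Big\lceil\frac{\ln(t/\delta)}{\delta^2}\Big\rceil,\quad \eta=\frac{\delta^2}{26kr^2},\quad p=\frac{K2^K}{\eta}\,n^{-\theta}. \tag{6}$$

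Give label 1 to tuples with a repeated entry. A uniform labeled point of $\Omega$ then costs at most one training label. Indeed, we draw a uniform tuple and, if its entries are distinct, replace it by the next training simplex in random order.

A *batch* consists of a Poisson number of such points, with mean $pn^k$. The multiplicities $N(x)$ are independent Poisson variables of mean $p$. If $h(x)$ can be computed from the label of $x$, a batch provides the unbiased estimate $\hat h=hN/p$.

*3) Sampled Filter:* We obtain $\hat T$ from (4) by replacing the factor $h(x^I)$ with $\hat h_I(x^I)$, using a separate batch for each $I$. Every occurrence of $\hat T$ below uses new batches. Let

$$Q=\mathrm{Id}-(\mathrm{Id}-T^2)^r,\qquad \hat Q=\mathrm{Id}-\prod_{l=1}^r(\mathrm{Id}-\hat T\hat T).$$

The estimate $g$ of $\mathcal Dh$ is computed by

$$u_0=\hat h,\qquad u_{i+1}=\hat Qu_i\quad(0\le i<t),\qquad g=\hat Tu_t. \tag{7}$$

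*4) A General Framework:* Let $y_c$ be the indicator of class $c$ on $\Omega$. We maintain scores $F_c:\Omega\to[0,1]$, initially zero. In each round, let

$$\hat y=\arg\max_cF_c,\qquad \chi_c=\mathbf 1[\hat y=c],\qquad h_c=y_c-F_c.$$

We compute $g_c$ by (7) with $h=h_c$, obtain $\hat h_c$ from one further batch, and update

$$F_c\leftarrow\operatorname{clip}_{[0,1]}\Big(F_c+\delta\big(g_c+\langle\hat h_c,\chi_c\rangle\chi_c\big)\Big). \tag{8}$$

The algorithm runs for $L=\lceil\delta^{-2}\rceil$ rounds and returns the predictor $\hat y$ of a uniformly chosen round. The output is a table of predictions and need not be an SCN.

## IV. Theoretical Analysis

We first show that the algorithm competes with face models, and then that face models approximate every completable class. Finally, we prove the lower bounds.

### A. An Upper Bound on the Number of Labels

*Theorem 1:* For every $k\ge2$, there is a constant $c_k$ with the following property. Let $q\ge1$, $0<\epsilon<1$, and $n\ge4k^2/\epsilon$. With a suitable $\delta$, cross-polytope propagation uses at most

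$$(qC/\epsilon)^{c_k}\,n^{k-\theta}\log^2n$$

uniformly sampled labels and $(qC/\epsilon)^{c_k}n^{2k}\log^2n$ arithmetic operations. For every labeling $y$, its output satisfies

$$\mathbb E\,R(\hat y)\le\min_{f\in\mathcal F_q}R(f)+\epsilon.$$

*Theorem 2:* Fix $k\ge2$, $C$, $\epsilon\in(0,1)$, and a completable class $\mathcal P$. For all large $n$ and every labeling $y$, cross-polytope propagation attains

$$\mathbb E\,R(\hat y)\le\min_{f\in\mathcal P_n}R(f)+\epsilon$$

from $O(n^{k-\theta}\log^2n)$ uniformly sampled labels, with $O(n^{2k}\log^2n)$ operations. The SCN classifiers form a completable class. For this class, exhaustive search attains the same risk bound from $O(n^{k-1}\log n)$ labels.

### B. Proof of Theorem 1

The initial vector $u_0$ is very noisy, with squared error up to $1/p$. The main observation is that $T$ nearly annihilates both this noise and the noise created by $\hat T$. Each stage of (7) therefore reduces the error, while $Q$ retains the part of $h$ on which $T$ is large.

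Put $\kappa=k/n$. We call a random linear map $\hat M$ a *$\beta$-simulation* of $M$ if, for every fixed $u$, the error $z=(\hat M-M)u$ satisfies

$$\mathbb Ez=0,\qquad \mathbb E\|z\|^2\le\beta\|u\|^2,\qquad \mathbb E\|Tz\|^2\le\kappa\beta\|u\|^2.$$

*Lemma 1:* $\hat T$ is an $\eta$-simulation of $T$.

*Proof:* The batches are independent, so $\mathbb Ez=0$. Fix $x$, and consider the terms of $(\hat Tu)(x)$ indexed by $x'$ and $x''$. Let $J=\{i:x_i'=x_i''\}$. The two terms read the same point of batch $I$ exactly when $I\subseteq J$. The number $\ell_J$ of such batches is $2^{|J|}-1$ if $J\ne[k]$, and $K-2$ if $J=[k]$. In both cases

$$\theta\ell_J\le|J|,$$

because $(2^j-1)/j\le(2^{k-1}-1)/(k-1)\le(K-2)/k$ for $1\le j<k$.

Since $\mathbb E(N/p)^2=1+1/p$, the covariance of the two products has absolute value at most $(1+1/p)^{\ell_J}-1$. This vanishes for $J=\emptyset$. Otherwise, the binomial theorem and (6) bound it by

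$$2^K\max_{1\le i\le\ell_J}p^{-i}\le\frac\eta K\,n^{\theta\ell_J}\le\frac\eta K\,n^{|J|}.$$

Next, $|u(x')u(x'')|\le(u(x')^2+u(x'')^2)/2$ gives

$$\mathbb E_{x',x''}\big[|u(x')u(x'')|\,\mathbf 1[x'_J=x''_J]\big]\le n^{-|J|}\|u\|^2.$$

Summing over $J$, we obtain $\mathbb Ez(x)^2\le\eta\|u\|^2$ for every $x$.

In batch $I$, the value $z(x)$ depends only on points that agree with $x$ on the nonempty set $[k]\setminus I$. Hence $z(x)$ and $z(\tilde x)$ are independent if $x$ and $\tilde x$ differ in every coordinate. At most a fraction $\kappa$ of all pairs fail this condition. Therefore $\mathbb E\langle\varphi,z\rangle^2\le\kappa\eta\|u\|^2$ for every fixed $\varphi$ with $|\varphi|\le1$. Each value of $Tz$ has the form $\langle\varphi,z\rangle$. ∎

*Corollary 1:* $\hat Q$ is a $4r\eta$-simulation of $Q$.

*Proof:* Let $M_1,M_2$ be polynomials in $T$ of norm at most one. Suppose they have independent simulations with parameters $\beta_1,\beta_2$. Write

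$$(\hat M_2\hat M_1-M_2M_1)u=M_2(\hat M_1-M_1)u+(\hat M_2-M_2)\hat M_1u.$$

The second term has mean zero given $\hat M_1$, and $\mathbb E\|\hat M_1u\|^2\le(1+\beta_1)\|u\|^2$. Since $M_2$ commutes with $T$, the product is a simulation with parameter $(1+\beta_1)(1+\beta_2)-1$. Subtracting a map from the identity does not change the parameter. Thus $\hat Q$ has parameter $(1+\eta)^{2r}-1\le4r\eta$, where we used $2r\eta\le1$. ∎

*Lemma 2:* The estimate (7) satisfies $\mathbb E\|g-\mathcal Dh\|^2\le2\delta^2$.

*Proof:* Let $z_i=u_i-Q^ih$, which has mean zero. Put $a_i=\mathbb E\|z_i\|^2$, $b_i=\mathbb E\|Tz_i\|^2$, and $\beta=4r\eta\le\frac12$. The values of $z_0$ are independent with variance at most $1/p$. Since $\theta\le1$, we have

$$a_0\le1/p\le n,\qquad b_0\le n^{-k}/p\le\kappa/p\le\eta.$$

The polynomial $\psi(\lambda)=1-(1-\lambda^2)^r$ satisfies $0\le\psi(\lambda)\le\min(1,r\lambda^2)$ on $[-1,1]$. Hence $\|Qv\|^2\le r\|Tv\|^2$ and $\|TQv\|\le\|Tv\|$ for every $v$. Now $z_{i+1}=Qz_i+(\hat Q-Q)u_i$, and $\mathbb E\|u_i\|^2\le1+a_i$. By Corollary 1,

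$$a_{i+1}\le rb_i+\beta(1+a_i),\qquad b_{i+1}\le b_i+\kappa\beta(1+a_i). \tag{9}$$

We claim that, for $i\le t$,

$$a_i\le2+2^{-i}/p,\qquad b_i\le13kr\eta=\frac{\delta^2}{2r}.$$

Both bounds hold for $i=0$. Suppose they hold up to $i<t$. Then (9) gives $a_{i+1}\le1+a_i/2$, which proves the first bound. Summing the second recursion and using $\kappa t\le k$ gives

$$b_{i+1}\le\frac\kappa p+\kappa\beta\Big(3t+\frac2p\Big)\le2\eta+12kr\eta\le13kr\eta.$$

This proves the claim. In particular, $a_t\le3$.

Finally, write

$$g-Th=(\hat T-T)u_t+Tz_t-T(\mathrm{Id}-Q^t)h.$$

The three terms are orthogonal in expectation. If $|\lambda|>\delta$, then $1-\psi(\lambda)^t\le te^{-r\delta^2}\le\delta$. Thus $|\lambda|(1-\psi(\lambda)^t)\le\delta$ throughout $[-1,1]$, and the last term has norm at most $\delta$. The expected squared error is at most $4\eta+\delta^2/(2r)+\delta^2\le2\delta^2$. ∎

*Lemma 3:* In the returned round, every class $c$ satisfies

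$$\mathbb E\big[\|h_c\|_\square^K+\langle h_c,\chi_c\rangle^2\big]\le10\delta.$$

*Proof:* Condition on the start of a round, and let $G=\mathcal Dh_c+\langle h_c,\chi_c\rangle\chi_c$. Then $\|G\|\le2$, and $\langle h_c,G\rangle$ is the quantity in brackets. Let $\hat G$ be its estimate in (8). The variance of $\langle\hat h_c,\chi_c\rangle$ is at most $n^{-k}/p\le\delta^2$. Together with Lemma 2, this gives $(\mathbb E\|\hat G-G\|^2)^{1/2}\le3\delta$.

Clipping does not increase the distance to $y_c$. Therefore

$$\mathbb E\|h_c^{\rm new}\|^2\le\|h_c\|^2-2\delta\langle h_c,G\rangle+6\delta^2+\delta^2(2+3\delta)^2.$$

The last two terms sum to at most $19\delta^2$. Summing over the rounds, the average of $\mathbb E\langle h_c,G\rangle$ is at most $1/(2\delta L)+19\delta/2\le10\delta$. ∎

*Proof (Proof of Theorem 1):* Fix $f\in\mathcal F_q$. Its codes partition $\Omega$ into at most $q^k$ cells. On each cell $B$, the predictor $f$ has a constant value $c(B)$, and $\mathbf 1_B$ has the form required in (5). The accuracy of $f$ on $\Omega$ is therefore

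$$\sum_B\langle y_{c(B)},\mathbf 1_B\rangle\le\mathbb E_x\max_cF_c(x)+\sum_B\|h_{c(B)}\|_\square.$$

The accuracy of $\hat y$ on $\Omega$ is

$$\sum_c\langle y_c,\chi_c\rangle=\mathbb E_x\max_cF_c(x)+\sum_c\langle h_c,\chi_c\rangle.$$

Choose $\delta$ so that $(q^k+C)(10\delta)^{1/K}=\epsilon/2$. By Lemma 3 and Jensen's inequality, the first accuracy exceeds the expectation of the second by at most $\epsilon/2$. Tuples with repeated entries have probability at most $k^2/(2n)$. Removing them changes the difference by at most $k^2/n\le\epsilon/4$.

One evaluation of (7) uses $O_k(rt)$ batches. Since $r^3=O(\delta^{-7}t)$, their total mean size is

$$O_k(tr^3\delta^{-2})\,n^{k-\theta}=O_k(\delta^{-9})\,n^{k-\theta}\log^2n.$$

There are $CL$ evaluations. We stop with an arbitrary output if the number of sampled points exceeds $4/\epsilon$ times its mean. This adds at most $\epsilon/4$ to the expected risk. Each application of $\hat T$ to a vector takes $O_k(n^{2k})$ operations, which gives the running time. ∎

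### C. Proof of Theorem 2

We turn a learner on a bounded number of nodes into a face model by fixing all nodes outside the test simplex. Approximation by slices through fixed nodes also underlies [6].

*Lemma 4:* Let $\mathcal P$ be hereditary. Suppose a learner has expected risk at most $\epsilon_0$ on every member of $\mathcal P_{n_0}$ from $m_0\le\frac12\binom{n_0}k$ labels. Then, for $n\ge n_0$, every $f\in\mathcal P_n$ differs from some face model with $C^{m_0}$ codes on at most a fraction $2\epsilon_0+kn_0/n$ of the tuples with distinct entries.

*Proof:* Choose a uniform injection $\pi:[n_0]\to[n]$, and run the learner on $f\circ\pi$. Let $e_1,\dots,e_{m_0}$ be the training simplices, and let $e_0$ be the ordered test simplex. With probability at least $1/2$, no $e_j$ equals $e_0$ as a set. Given this event, the error probability is at most $2\epsilon_0$.

By averaging, we can fix $e_0,\dots,e_{m_0}$ within this event, the learner's random choices, and the values of $\pi$ outside $e_0$, so that the error remains at most $2\epsilon_0$. The only randomness left is $x=\pi(e_0)$. It is uniform among the tuples with distinct entries that avoid the $n_0-k$ fixed nodes.

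Each $e_j$ misses some position $i$ of $e_0$, so its label is a function of $x_{-i}$. Assign $e_j$ to one such position. Let $\phi_i(x_{-i})$ list the labels assigned to position $i$, with arbitrary values where these are undefined. The learner's prediction now has the form (2). The tuples that meet the fixed nodes have probability at most $kn_0/n$. ∎

*Proof (Proof of Theorem 2):* Apply Lemma 4 with $\epsilon_0=\epsilon/8$. For $n\ge4kn_0/\epsilon$, every member of $\mathcal P_n$ is within $\epsilon/2$ of $\mathcal F_q$, where $q=C^{m_0}$ does not depend on $n$. Theorem 1 with accuracy $\epsilon/2$ gives the first assertion.

The labelings (3) form a hereditary class. Each is determined by comparing the pre-activations at every $e$ with each other and with zero. These comparisons are the signs of $N\le C^2n^k$ linear forms in $M\le Cn^{k-1}$ variables. Such forms have at most $(2N+1)^M$ sign patterns, so $\ln|\mathcal P_n|=O(n^{k-1}\log n)$.

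By Hoeffding's maximal inequality, empirical risk minimization over $\mathcal P_n$ has expected excess risk at most $\sqrt{\ln|\mathcal P_n|/(2m)}$. This proves both completability and the bound for exhaustive search. ∎

### D. A Lower Bound at the Same Exponent

Let $k\ge3$, let $k$ divide $n$, and color the nodes with $k$ colors in equal numbers. A set of nodes is *rainbow* if its colors are distinct. Give every rainbow ridge $\rho$ an independent uniform sign $s(\rho)$. For a rainbow target simplex $e$, put

$$y(e)=\xi(e)\prod_{\rho\text{ ridge of }e}s(\rho). \tag{10}$$

Here the $\xi(e)$ are independent signs that equal $-1$ with a fixed probability $\nu\in(0,\frac12)$. This noise prevents a direct solution by Gaussian elimination. All other target simplices have label $-1$.

An SCN has a constant advantage on this task. Let $u_{+1}(\rho)=1$ if $\rho$ is rainbow with $s(\rho)=1$, let $u_{+1}(\rho)=-k$ otherwise, and let $u_{-1}=-u_{+1}$. Then (3) predicts $+1$ exactly when all ridges of $e$ are rainbow and positive. It is correct on all nonrainbow simplices, and its expected accuracy on rainbow ones is $\frac12+(1-2\nu)2^{-k}$. To compete with it for small $\epsilon$, a learner must beat guessing on rainbow simplices.

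A *pseudo-expectation of degree $2w$* is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $2w$ in the variables $s(\rho)$, taken modulo $s(\rho)^2=1$. It must satisfy $\tilde{\mathbb E}1=1$, and $\tilde{\mathbb E}P^2\ge0$ whenever $\deg P\le w$. These functionals are the feasible points of the sum-of-squares relaxation for fitting (10).

*Theorem 3:* Fix $k\ge3$ and $\gamma>0$. Let $m\le n^{k-\theta-\gamma}$ and $d=\lfloor n^{\gamma/(4k)}\rfloor$. Let $S$ be the set of rainbow training simplices, and let $e_0$ be an independent uniform rainbow simplex. With probability $1-o(1)$ over the positions of the training and test simplices, the following statements hold.

(a) Under (10), $y(e_0)$ is uniform and independent of every set of at most $d$ training labels. Hence it is uncorrelated with every polynomial of degree at most $d$ in the training labels, even if the coefficients depend arbitrarily on the positions. Likewise, every algorithm that adaptively reads at most $d$ labels predicts it with accuracy exactly $1/2$.

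(b) There is $S^\circ\subseteq S$ with $|S\setminus S^\circ|=o(m)$ such that, for every $b:S^\circ\to\{\pm1\}$, some pseudo-expectation of degree $\Omega(d)$ satisfies

$$\tilde{\mathbb E}\prod_{\rho\text{ ridge of }e}s(\rho)=b(e)\qquad\text{for all }e\in S^\circ.$$

*Remark:* The exponent in (a) is sharp for polynomials. Let $h=y$ on rainbow tuples and $h=0$ elsewhere. By (5), $\mathbb E\|h\|_\square\ge a:=(1-2\nu)k!/k^k$. With $\delta=a^K/4$, Lemma 2 gives $\mathbb E\langle h,g\rangle\ge a^K/2$ and $\mathbb E\|g\|^2\le3$. Each value of $g$ is a polynomial of degree $O(\log^2n)$ in the training labels, and the expected number of labels used is $O(n^{k-\theta}\log^2n)$.

### E. Proof of Theorem 3

Labels in (10) are dependent only along cycles. We first bound the number of nodes in a minimal cycle, and then count the cycles in the sample.

In this subsection, a *facet* is a set with one node of each of $k$ colors. For a finite set $U$ of facets, $v(U)$ is the number of nodes it covers, and $\partial U$ is the set of ridges that lie in an odd number of its facets. We call $U$ a *cycle* if $\partial U=\emptyset$, and a *circuit* if it is a minimal nonempty cycle. Every cycle is a disjoint union of circuits. The *link* of a face $\tau$ in $U$ is $\{e\setminus\tau:\tau\subseteq e\in U\}$. In a cycle, every link is a cycle on the remaining colors.

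The next inequality is known [15], [16]. We include an elementary proof, in the spirit of Gromov's counting substitute for rigidity (see [17]).

*Lemma 5:* Let $k\ge3$, and let $Z$ be a circuit with $v$ nodes. The number $E$ of pairs of nodes that lie in a common facet satisfies

$$2E\ge3(k-1)v-2k(k-1).$$

*Proof:* Call these pairs edges. Fix three colors, and let $W$ be the set of nodes of $Z$ with these colors. We show that $W$ spans at least $3|W|-6$ edges. We begin with the three nodes $O\subseteq W$ of one facet, and enlarge $O$ while gaining at least three edges per new node.

Suppose $O\ne W$. For each face $\tau$ on the other $k-3$ colors, partition its link into circuits of triangles. We claim that one of these circuits, say $\Sigma$, has both a triangle inside $O$ and a triangle not inside $O$.

If not, consider the nonempty proper subset $Z'=\{e\in Z:e\cap W\subseteq O\}$. The link of each $\tau$ in $Z'$ is a union of circuits, so the ridges missing one of the three colors are covered evenly. For every other ridge, either all or none of the facets of $Z$ containing it belong to $Z'$. Thus $Z'$ is a cycle, which contradicts the minimality of $Z$.

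Call a node, edge, or triangle *outer* if it is not contained in $O$. The outer triangles of $\Sigma$ cover every outer edge evenly. Let $\Gamma$ be a minimal nonempty set of outer triangles of $\Sigma$ with this property. Let $n_0,n_1,n_2$ count its outer nodes, outer edges, and triangles.

Since $\Gamma$ is a proper subset of $\Sigma$, its boundary is a nonempty graph with even degrees. This boundary lies inside $O$ and has at least three edges. Counting incidences between triangles and edges gives

$$3n_2\ge2n_1+3. \tag{11}$$

Consider the boundary maps relative to $O$,

$$\mathbb F_2^{n_2}\longrightarrow\mathbb F_2^{n_1}\longrightarrow\mathbb F_2^{n_0},$$

whose composition is zero. By the minimality of $\Gamma$, the first map has a one-dimensional kernel. Minimality also makes $\Gamma$ connected. As $\Gamma$ meets $O$, every outer node is joined to $O$ by a path of outer edges, so the second map is onto. Hence $n_1\ge(n_2-1)+n_0$. Together with (11), this gives $n_1\ge3n_0$. We add the outer nodes of $\Gamma$ to $O$ and repeat until $O=W$.

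Summing over all triples of colors gives $(k-2)E\ge3\binom{k-1}2v-6\binom k3$, which is the assertion. ∎

*Lemma 6:* For $k\ge2$, every circuit $Z$ satisfies

$$v(Z)\le k+\theta\,(|Z|-2). \tag{12}$$

*Proof:* We use induction on $k$. For $k=2$, a circuit is a cycle graph, so $v(Z)=|Z|$ and equality holds.

Let $k\ge3$. Suppose the link of a node $a$ is a disjoint union of two nonempty cycles. In the facets belonging to one of them, replace $a$ by a new node of the same color. The result is again a cycle. It is also a circuit, since identifying the two nodes maps each of its subcycles bijectively to a subcycle of $Z$.

This operation preserves $|Z|$ and increases $v(Z)$, which is at most $k|Z|$. We may therefore assume that the link of every node is a circuit.

Write $v=v(Z)$. The link of $a$ has $\deg a$ nodes. By the induction hypothesis and Lemma 5,

$$\begin{aligned}k|Z|&\ge\sum_a\Big(2+\frac{2^{k-1}-2}{k-1}\big(\deg a-(k-1)\big)\Big)\\&=2v+\frac{2^{k-1}-2}{k-1}\big(2E-(k-1)v\big)\\&\ge2v+(2^k-4)(v-k)=2k+(2^k-2)(v-k).\end{aligned}$$

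This is (12). ∎

Equality in (12) holds for a chain of cross-polytopes glued along opposite facets, with the glued facets removed. These are the configurations used by (7).

*Corollary 2:* If $U$ contains no circuit, then $v(U)\le\theta|U|+k2^{k-1}|\partial U|$.

*Proof:* Introduce a new node $a_i$ of each color $i$. Let $Z$ be the sum modulo two of the cycles $\{x_1,a_1\}\times\dots\times\{x_k,a_k\}$ over $x\in U$. The facets of $Z$ without new nodes are exactly those of $U$.

Consider a facet of $Z$ whose new nodes have the colors in $I\ne\emptyset$. Its old nodes lie together in an odd number of facets of $U$. They therefore lie in some ridge of $\partial U$ that misses the color $\min I$. This ridge and the set $I$ determine the facet, so $|Z\setminus U|\le B:=2^{k-1}|\partial U|$.

Partition $Z$ into circuits. Each has a facet outside $U$, so there are at most $B$ of them. Lemma 6 gives

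$$v(U)\le\theta(|U|+B)+(k-2\theta)B\le\theta|U|+kB.\qquad∎$$

*Proof (Proof of Theorem 3):* Any $j$ given distinct simplices all occur in the sample with probability at most $(m/\binom nk)^j\le p_0^j$, where $p_0=k^kn^{-\theta-\gamma}$.

(a) Fix $e_0$, and consider circuits that consist of $e_0$ and $j$ further facets. There are at most $(j+1)^{kj}$ patterns of equalities among their nodes. By Lemma 6, each such circuit has at most $\theta j$ nodes outside $e_0$. Thus the probability that $e_0\in S$, or that $e_0$ forms a circuit with at most $d$ members of $S$, is at most

$$p_0+\sum_{j=1}^d\big((d+1)^kn^\theta p_0\big)^j=o(1). \tag{13}$$

Outside this event, $\partial\{e_0\}$ is not in the $\mathbb F_2$-span of the boundaries of any $d$ members of $S$. The product of the ridge signs of $e_0$ is then uniform and independent of the corresponding products for those members. The noise is independent, and the nonrainbow labels are constant. This proves the independence.

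Each monomial of degree at most $d$ depends on at most $d$ labels, and so does the event of reaching a given leaf of a decision tree of depth $d$. The remaining assertions of (a) follow.

(b) Obtain $S^\circ$ by deleting from $S$ every facet that lies in a circuit of $S$ with at most $d$ facets. The count in (13), applied to each sample, shows that $o(m)$ facets are deleted in expectation. By Markov's inequality, $o(m)$ are deleted with probability $1-o(1)$.

The probability that some $U\subseteq S$ with $1\le|U|\le d$ has $v(U)<(\theta+\gamma/2)|U|$ is at most

$$\sum_{j=1}^d\big(d^kn^{\theta+\gamma/2}p_0\big)^j=o(1).$$

Outside this event, Corollary 2 gives

$$|\partial U|\ge\alpha|U|\quad\text{for all }U\subseteq S^\circ\text{ with }|U|\le d,\qquad\alpha=\frac{\gamma}{k2^k}. \tag{14}$$

We now follow [21], [22]. Put $w=\lfloor\alpha d/4\rfloor$. For a set $J$ of at most $2w$ ridges, define

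$$\tilde{\mathbb E}\prod_{\rho\in J}s(\rho)=\begin{cases}\prod_{e\in U}b(e),&J=\partial U\text{ for some }U\subseteq S^\circ,\ |U|\le d/2,\\0,&\text{otherwise.}\end{cases}$$

By (14), the set $U$ is unique when it exists. In particular, $\tilde{\mathbb E}1=1$, and the required equalities hold for large $n$.

For sets of at most $w$ ridges, write $J\sim J'$ if $J\triangle J'=\partial U$ for such a $U$. This relation is transitive. Indeed, the symmetric difference of two witnesses has at most $d$ facets and at most $2w$ boundary ridges, so by (14) it has at most $d/2$ facets.

Choose a representative of each equivalence class, and let $\zeta_J=\prod_{e\in U}b(e)$ for the witness $U$ that joins $J$ to its representative. By the uniqueness of witnesses, the $(J,J')$ entry of the moment matrix is $\zeta_J\zeta_{J'}$ if $J\sim J'$, and zero otherwise. This matrix is block diagonal with positive semidefinite blocks. Hence $\tilde{\mathbb E}$ is a pseudo-expectation of degree $2w$. ∎

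## V. Conclusion

Under uniform sampling and for fixed $k$, hidden faces can be exploited in polynomial time from $O(n^{k-k/(2^k-2)}\log^2n)$ labels. The resulting predictor competes with every SCN of order $k-1$ and with every completable class. For $k\ge3$, low-degree polynomials and sum-of-squares relaxations fail below this exponent, because no colored circuit covers more nodes for its size than a chain of cross-polytopes.

Several questions remain. The constants in our analysis are large, and we make no claim about practical performance. It would be useful to extend the upper bound to nonuniform distributions of simplices, and to derive hardness for all efficient learners from a standard assumption. Finally, an SCN may be truncated to faces with at most $j$ nodes. We do not know the corresponding exponent when $1<j<k-1$.
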